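# Minimax optimality of permutation tests without bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation tests are valid under every null distribution, but existing results on their optimality against smooth $L_2$ alternatives take the densities to be bounded or smooth. We determine how far this assumption can be relaxed. We study two-sample and independence testing on $[0,1]^d$, at fixed error levels, when only the difference between the compared densities is smooth. Suppose that this difference is $s$-Hölder and the densities are otherwise arbitrary. With two samples of size $n$, the usual separation rate $n^{-2s/(4s+d)}$ is attainable if and only if $d/4\le s\le d/2$. The minimax rate is $n^{-3s/(4s+2d)}$ below this window and $n^{-(2s+d)/(4s+4d)}$ above it. For independence of vectors of dimensions $d_1$ and $d_2$, the window is $|d_1-d_2|/4\le s\le (d_1+d_2)/2$. More generally, we find the minimax rates up to constant factors for differences in a Sobolev space $W^s_r$ with $2\le r\le\infty$, densities bounded in $L_p$ with $1\le p\le2$, and unequal sample sizes. The lower bounds hold for all tests. They are attained by permutation tests that split the sample and use $(s,r)$, but do not need to know $p$.

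## 1 Introduction

A permutation test compares a statistic with its values on relabelled data. In two-sample and independence testing, this controls the type I error whatever the common distribution or the marginal distributions may be. These nuisance distributions can be rough or sharply concentrated.

The theory of power is less general. Kim, Balakrishnan and Wasserman (2022), hereafter KBW, proved that permutation tests attain the minimax $L_2$ separation rate $n^{-2s/(4s+d)}$ against alternatives of smoothness $s$. Their results for densities restrict the nuisance as well as the departure from the null. We ask which restrictions on the nuisance are necessary, and what the optimal rate becomes without them.

### 1.1 Existing guarantees and their limitations

KBW make three kinds of assumption. Their binned tests take both densities to be Hölder (their Sections 4.2 and 5.2). Their kernel tests require only a smooth difference, but bound the densities uniformly (Sections 8.4 and 8.5). Their $\ell_1$ tests for multinomials assume nothing about the nuisance (Sections 8.1–8.3). Only in this last setting does the larger of two samples affect the rate.

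Other work on smooth alternatives is similar. Berrett et al. (2021), Albert et al. (2022) and Schrab et al. (2023) assume bounded densities. Arias-Castro et al. (2018), Li and Yuan (2024) and Kim (2026) assume that each density is smooth. For Hölder densities, two-sample testing is no harder than goodness-of-fit testing (Arias-Castro et al., 2018; Gerber and Polyanskiy, 2022). We are not aware of earlier minimax $L_2$ rates for a smooth difference and an unrestricted nuisance.

### 1.2 Challenges and related work

An unbounded nuisance causes two difficulties.

First, one tall peak can cover a localized difference. For a known Hölder null density $f$, Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) use bins or bandwidths that widen where $f$ is large, and we borrow this principle. The local $L_2$ rate of Chhor and Carpentier involves $\int f^{4s/(2s+d)}$. This exponent equals one at $s=d/2$, which anticipates one of our thresholds. Our nuisance, however, is neither known nor smooth.

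Second, many peaks that each receive about one observation create noise and cannot be located. This is the mechanism behind lower bounds for discrete $\ell_1$ testing (Valiant, 2011; Batu et al., 2013; Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). The first row of the table below is the continuous counterpart of those bounds.

An optimal test must handle both difficulties, and peaks of all intermediate sizes, without a logarithmic loss. We use a dyadic stopping rule in the tradition of Birman and Solomjak (1967). It is driven by a pilot sample, as is the flattening method of Diakonikolas and Kane (2016).

### 1.3 Overview of our results

The table gives the minimax separation for an $s$-Hölder difference and an arbitrary nuisance. For independence testing, $d_1\le d_2$ and $d=d_1+d_2$. For two samples of size $n$, put $d_1=0$ and $d_2=d$.

| Smoothness | Minimax separation | Least favorable nuisance |
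|---|---|---|
| $s<(d_2-d_1)/4$ | $n^{-3s/(4s+d_1+2d_2)}$ | many small peaks |
| $(d_2-d_1)/4\le s\le d/2$ | $n^{-2s/(4s+d)}$ | uniform |
| $s>d/2$ | $n^{-(2s+d)/(4s+4d)}$ | one tall peak |

For example, a Lipschitz difference on $[0,1]$ has two-sample rate $n^{-3/8}$ instead of $n^{-2/5}$.

- **Lower bounds (Theorems 4.2 and 5.2).** We find the minimum separation for every $s>0$, $2\le r\le\infty$ and $1\le p\le2$. This covers both Hölder ($r=\infty$) and $L_2$-Sobolev ($r=2$) smoothness. In the second case, boundedness can be relaxed to an $L_2$ bound and to no weaker $L_p$ bound.
- **Optimal permutation tests (Theorems 4.1 and 5.1).** Given $(s,r)$, one test for each problem is rate optimal for all $p$ simultaneously. Both tests use sample splitting.
- **Failure of equal bins (Proposition 4.4).** With a Hölder difference, an arbitrary nuisance and equal sample sizes, no choice of bin width lets the binned two-sample test of KBW beat $n^{-s/(2s+d)}$. This is polynomially suboptimal for every $s$.

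### 1.4 Outline of the paper

Section 2 sets up the problems and Section 3 develops the general method. Sections 4 and 5 apply it to two-sample and independence testing, and Section 6 concludes. Proofs not given in the main text are in the appendices.

**Notation.** A cube $Q$ has side $b_Q$ and volume $|Q|$, and $u[Q]=|Q|^{-1}\int_Qu$. A dyadic partition is a finite partition of the unit cube into dyadic cubes. For such a partition $\mathcal Q$, the set $\mathcal Q^\uparrow$ consists of the dyadic cubes that strictly contain a member of $\mathcal Q$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the dimensions and on the parameters $s,r,p,L,M,\alpha,\beta$ introduced below.

## 2 Background

We test $\Delta=0$ against $\|\Delta\|_2\ge\epsilon$ in two settings.

1. **Two-sample testing.** We observe independent samples of sizes $n_1\le n_2$ from densities $f_Y$ and $f_Z$ on $[0,1]^d$. Put $f=f_Z$ and $\Delta=f_Y-f_Z$.
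2. **Independence testing.** We observe $n$ independent pairs with density $f_{YZ}$ on $[0,1]^{d_1}\times[0,1]^{d_2}$, where $1\le d_1\le d_2$ and $d=d_1+d_2$. The marginal densities are $f_Y$ and $f_Z$. Put $f=f_Yf_Z$ and $\Delta=f_{YZ}-f$.

### 2.1 Function classes

Fix $s>0$ and $r\in[2,\infty]$, and write
$$\ell=\lceil s\rceil-1,\qquad \rho=\frac12-\frac1r,\qquad s_D=s+\rho D\quad(D\ge0).$$
Let $|v|_{s,r,Q}$ be the usual seminorm of $W^s_r(Q)$. For $r=\infty$, it is the largest $(s-\ell)$-Hölder constant of a derivative of order $\ell$. For $r<\infty$, its $r$th power is
$$\sum_{|j|=s}\int_Q|\partial^jv|^r\qquad\text{or}\qquad\sum_{|j|=\ell}\int_Q\int_Q\frac{|\partial^jv(x)-\partial^jv(y)|^r}{\|x-y\|^{d+(s-\ell)r}}\,dx\,dy,$$
according as $s$ is an integer or not. We omit $Q$ when it is $[0,1]^d$. We use three standard facts.

- **Fact 1.** Some polynomial $\Pi_Q$ of degree at most $\ell$ satisfies $\|v-\Pi_Q\|_{L_r(Q)}\lesssim b_Q^s|v|_{s,r,Q}$. This is Taylor's theorem for $r=\infty$; see Dupont and Scott (1980) for $r<\infty$.
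- **Fact 2.** For disjoint cubes, the $\ell_r$ norm of $(|v|_{s,r,Q})_Q$ is at most $|v|_{s,r}$. This follows from the definition.
- **Fact 3.** Let $v$ be smooth, with support of volume at most $\vartheta$ and $\|\partial^jv\|_\infty\lesssim\eta h^{-|j|}$ for $|j|\le\ell+1$. Then $|v|_{s,r}\lesssim\eta h^{-s}\vartheta^{1/r}$. Indeed, increments of the derivatives of order $\ell$ are $\lesssim\eta h^{-\ell}\min(1,\|x-y\|/h)$, and vanish unless $x$ or $y$ is in the support.

For $L>0$, $M>1$ and $p\in[1,2]$, our model is
$$\mathcal P=\big\{\,\Delta\in W^s_r,\quad|\Delta|_{s,r}\le L,\quad\|f_Y\|_p\le M,\quad\|f_Z\|_p\le M\,\big\}.$$
When $p=1$, the last two conditions are vacuous.

### 2.2 Permutation procedure

Take independent samples $X_1,\dots,X_k\sim P$ and $X_1',\dots,X_k'\sim P'$, with $k\ge2$. For a symmetric kernel $g$, let
$$U=\frac1{k(k-1)}\sum_{i\ne j}\{g(X_i,X_j)+g(X_i',X_j')\}-\frac2{k^2}\sum_{i,j}g(X_i,X_j').$$
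Let $U^\pi$ be its value after a uniform permutation of the pooled sample. The permutation test rejects when $U$ exceeds the conditional $1-\alpha$ quantile of $U^\pi$. It has level $\alpha$ whenever $P=P'$.

Let $\psi_1$ be the larger of the variances of $\int g(X,y)(P-P')(dy)$ under $X\sim P$ and $X\sim P'$. Let $\psi_2$ be the largest value of $\mathbb Eg^2(X,X')$ when $X,X'$ are independent and each has law $P$ or $P'$. Theorem 4.1 of KBW and its proof give
$$\operatorname{Var}U\lesssim\psi_1/k+\psi_2/k^2,\qquad\mathbb E(U^\pi)^2\lesssim\psi_2/k^2,\tag{1}$$
and show that the type II error is at most $\beta$ if $\mathbb EU>0$ and
$$\mathbb EU\ge C(\alpha,\beta)\max\big\{\sqrt{\psi_1/k},\ \sqrt{\psi_2}/k\big\}.\tag{2}$$

### 2.3 Minimax optimality

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Consider tests whose type I error is at most $\alpha$ on $\mathcal P\cap\{\Delta=0\}$. The minimum separation $\epsilon^\dagger$ is the infimum of those $\epsilon$ for which such a test has type II error at most $\beta$ throughout $\mathcal P\cap\{\|\Delta\|_2\ge\epsilon\}$. The tests we construct also have level $\alpha$ under null distributions outside $\mathcal P$.

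## 3 A general strategy with adaptive partitions

In this section we have two *test samples* of size $k\ge2$, from $f+\Delta$ and from $f$. We also have an independent *validation sample* of size $k$ from $f$. Put $h_{\min}=k^{-2/(4s+d)}$.

### 3.1 Testing with a partition

Choose an integer $\kappa=\kappa(s,d)$ such that averaging over the $\kappa^d$ equal subcubes of a cube preserves at least half the $L_2$ norm of every polynomial of degree at most $\ell$. Such a $\kappa$ exists because these polynomials form a finite-dimensional space. Arias-Castro et al. (2018) use the same device for equal bins.

Given a dyadic partition $\mathcal Q$, cut each member into $\kappa^d$ equal bins $R$. Let $\phi_{\mathcal Q}$ be the permutation test on the test samples with kernel
$$g(x,y)=\sum_R|R|^{-1}\mathbf 1(x\in R)\mathbf 1(y\in R).$$
Its bias and variance are governed by
$$B(\mathcal Q)=\Big(\sum_{Q\in\mathcal Q}|Q|\,b_Q^{s/\rho}\Big)^{2\rho},\qquad V(\mathcal Q)=\sum_{Q\in\mathcal Q}f[Q]^2.$$
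For $\rho=0$, set $B(\mathcal Q)=\max_Qb_Q^{2s}$.

**Lemma 3.1 (Fixed partition).** *Suppose that $|\Delta|_{s,r}\le L$ and all sides in $\mathcal Q$ are at least $h_{\min}$. If $\|\Delta\|_2^2\ge C\{B(\mathcal Q)+\sqrt{V(\mathcal Q)}/k\}$ for a sufficiently large $C$, then $\phi_{\mathcal Q}$ has type II error at most $\beta$.*

The quantity $B$ is known, and $V$ involves only the nuisance. We can therefore choose among partitions without a multiplicity correction. Let $N_Q$ count the validation points in $Q$, and put
$$\widehat V(\mathcal Q)=\sum_{Q\in\mathcal Q}\frac{N_Q(N_Q-1)}{k(k-1)|Q|^2}.$$

**Lemma 3.2 (Selecting a partition).** *Let $\mathcal Q_1,\dots,\mathcal Q_J$, with $J\lesssim\log^2k$, be random dyadic partitions with sides at least $h_{\min}$, independent of the test and validation samples. Let $\widehat{\mathcal Q}$ minimize $B+\widehat V^{1/2}/k$ among them. Then $\phi_{\widehat{\mathcal Q}}$ has level $\alpha$. Its type II error is at most $\beta$ if $|\Delta|_{s,r}\le L$ and, for a sufficiently large $C$,*
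$$\|\Delta\|_2^2\ge C\min_j\mathbb E\big[B(\mathcal Q_j)+\sqrt{V(\mathcal Q_j)}/k\big].$$

### 3.2 A stopping rule

Refining a cube of high density adds much variance. Such cubes occupy little volume, so leaving them unrefined adds little bias. We therefore stop splitting where the data are dense.

Fix $h\in[h_{\min},1]$ of the form $2^{-j}$. In dimension $D$, define
$$G=kh^{2s},\qquad h_D=h^{s/s_D},\qquad\tau(Q)=|Q|\,(b_Q/h)^{s/\rho}\quad\text{for }h\le b_Q\le h_D.$$
If $\rho=0$, then $h_D=h$ and we set $\tau(Q)=|Q|$. For a partition of $[0,1]^d$ with sides in $[h,h_d]$, we have $B=h^{2s}\{\sum\tau(Q)\}^{2\rho}$. Since $2\rho\le1$, Jensen's inequality gives
$$\mathbb E\sum_{Q\in\mathcal Q}\tau(Q)\lesssim1\ \text{ and }\ \mathbb EV\lesssim G^2\quad\Longrightarrow\quad\mathbb E\big[B+\sqrt V/k\big]\lesssim h^{2s}.\tag{3}$$

Let $u$ be a density on $[0,1]^D$, and let $\widehat u[Q]\ge0$ be estimates of its dyadic averages. Let $w(b)=w(1)b^{-\theta}$ be a positive weight, with $0\le\theta\le d$. Call a dyadic cube **marked** if
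$$h<b_Q\le h_D\qquad\text{and}\qquad w(b_Q)^2\,\widehat u[Q]^2>G^2\tau(Q).$$
Starting from the unit cube, split each cube into its $2^D$ children unless it is marked or has side $h$. The result is the **stopped partition**. Its sides lie in $[h,h_D]$.

The rule can be analyzed by checking only the two extreme scales:
$$w(h)\,h^{-D/2}\lesssim G,\qquad w(h_D)\,h_D^{-D/p}\lesssim G.\tag{4}$$

**Lemma 3.3 (Marked cubes).** *Assume (4) and $\|u\|_p\lesssim1$. Suppose that*
$$\sum_{Q\in\mathcal A}|Q|\,\widehat u[Q]^p\le W\quad\text{for every disjoint family }\mathcal A\text{ of dyadic cubes}.\tag{5}$$

*(a) Every disjoint family of marked cubes satisfies $\sum\tau(Q)\lesssim W$.*

*(b) If a dyadic partition $\mathcal Q$ has sides in $[h,h_D]$ and no cube of $\mathcal Q^\uparrow$ is marked, then*
$$\sum_{Q\in\mathcal Q}w(b_Q)^2u[Q]^2\lesssim G^2\sum_{Q\in\mathcal Q}\tau(Q)+\sum_{Q\in\mathcal Q^\uparrow}w(b_Q)^2u[Q]^2\,\mathbf 1\{u[Q]>4\widehat u[Q]\}.$$

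We obtain $\widehat u$ from a *pilot sample* of size $m$ from $u$. If $N(Q)$ pilot points fall in $Q$, put
$$\widehat u[Q]=\frac{N(Q)\,\mathbf 1\{N(Q)\ge3\}}{m|Q|},\qquad\widehat u^*(x)=\sup_{Q\ni x}\widehat u[Q].$$

**Lemma 3.4 (Pilot estimates).** *Let $\|u\|_p\le M$.*

*(a) Condition (5) holds with $W=1$ if $p=1$, and with $W=\int(\widehat u^*)^p$ if $p>1$. In both cases $\mathbb EW\lesssim1$.*

*(b) For every dyadic side length $b$,*
$$\mathbb E\sum_{Q:\,b_Q=b}u[Q]^2\,\mathbf 1\{u[Q]>2\widehat u[Q]\}\lesssim b^{-D}(mb^D)^{p-2}.$$

*(c) Under (4), the stopped partition satisfies $\mathbb E\sum_{Q\in\mathcal Q}\tau(Q)\lesssim1$ and*
$$\mathbb E\sum_{Q\in\mathcal Q}w(b_Q)^2u[Q]^2\lesssim G^2+w(h)^2h^{-D}(mh^D)^{p-2}.$$

## 4 Two-sample testing

Put $k=\lfloor n_1/3\rfloor$ and $m=\lfloor n_2/3\rfloor$. From the $Z$ observations, take disjoint pilot, validation and test samples of sizes $m$, $k$ and $k$. The other test sample consists of $k$ of the $Y$ observations.

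For each dyadic $h\in[h_{\min},1]$, form the stopped partition with $D=d$ and $w=1$. Apply the test of Lemma 3.2 to this list. Here and in Section 5, the test never rejects if $k<2$. It does not use $p$, $L$ or $M$.

Define
$$\epsilon_{\rm ts}=\max\Big\{n_1^{-\frac{2s}{4s+d}},\ \ n_1^{-\frac{s_d}{2s_d+d/p}},\ \ \big(n_1^2n_2^{2-p}\big)^{-\frac{s}{4s+(3-p)d}}\Big\}.\tag{6}$$

**Theorem 4.1 (Two-sample permutation test).** *Let $s>0$, $2\le r\le\infty$ and $1\le p\le2$. The test above has level $\alpha$ under every null distribution. For a sufficiently large $C$, its type II error is at most $\beta$ on $\mathcal P\cap\{\|\Delta\|_2\ge C\epsilon_{\rm ts}\}$.*

*Proof.* Fact 1 and the equivalence of norms on polynomials give $\|\Delta\|_2\lesssim L+\|\Delta\|_1\lesssim1$. The alternative is thus empty for bounded $n_1$ and large $C$, so we may assume $k\ge2$.

Take the smallest dyadic $h\ge h_{\min}$ with $h^s\ge\epsilon_{\rm ts}$. Then $h^s\asymp\epsilon_{\rm ts}$. The three terms of (6) give, in order,
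$$h^{-d/2}\lesssim G,\qquad h_d^{-d/p}\lesssim G,\qquad h^{-d}(mh^d)^{p-2}\lesssim G^2.$$
The first two are (4). With the third, Lemma 3.4(c) verifies the hypothesis of (3). Lemma 3.2 completes the proof. ∎

No test can improve on this rate.

**Theorem 4.2 (Minimum separation for two-sample testing).** *For $s>0$, $2\le r\le\infty$, $1\le p\le2$ and all $n_1\le n_2$, we have $\epsilon^\dagger\asymp\epsilon_{\rm ts}$.*

*Proof sketch.* The first term comes from random bumps on a uniform density, as in Ingster (1987). For the second, one bump of width $h$ is placed under a peak of height about $h^{-d/p}$. For the third, random cells receive mass about $1/n_2$, and there are as many of these as the $L_p$ bound permits. Most cells holding two observations then carry no signal. Appendix D gives the full proof.

**Remark 4.3.**

- *When the usual rate survives.* Comparing the terms of (6), we have $\epsilon^\dagger\asymp n_1^{-2s/(4s+d)}$ as $n_1\to\infty$ if and only if either $p=2$, or both $p\ge2s/s_d$ and $n_2\gtrsim n_1^{2d/(4s+d)}$. A larger second sample can remove the third term, but never the second.
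- *Hölder differences.* Setting $r=\infty$, $p=1$ and $n_1\asymp n_2$ gives the table in Section 1.3.
- *Sobolev differences.* For $r=2$ the second term dominates, and $\epsilon^\dagger\asymp n_1^{-s/(2s+d/p)}$. With no assumption on the nuisance, this is the density estimation rate $n_1^{-s/(2s+d)}$.
- *When equal bins suffice.* If $r=2$ or $p=2$, the upper bound for known $p$ follows quickly from the $\ell_2$ multinomial test of KBW. The next result shows that equal bins do not suffice in general.

**Proposition 4.4 (Equal bins).** *Let $r=\infty$, $p=1$, $n_1=n_2=n$ and $0<\epsilon_n=o(n^{-s/(2s+d)})$. For any positive integers $K_n$, divide $[0,1]^d$ into $K_n^d$ equal cubes. Let $\phi_n$ be the permutation test on the full samples with kernel $\mathbf 1\{x,y\text{ lie in the same cube}\}$. Then*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P\cap\{\|\Delta\|_2\ge\epsilon_n\}}\mathbb P(\phi_n=1)\le\alpha.$$

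## 5 Independence testing

Split the data into seven blocks of size $k=\lfloor n/7\rfloor$. The $Y$ values of block 1 and the $Z$ values of block 2 are independent pilot samples. Pairing $Y$ values from block 3 with $Z$ values from block 4 gives a validation sample from $f$. Blocks 5 and 6 give a test sample from $f$ in the same way. Block 7 is the test sample from $f+\Delta$.

As in the discrete case (Diakonikolas and Kane, 2016; KBW, Section 8.3), the test must also use the product form of $f$. A peak in one marginal multiplies the noise from all unseen peaks in the other. We therefore mark cubes in three spaces.

| Space | Estimate | Weight |
|---|---|---|
| $[0,1]^d$ | $\widehat f_Y[A_1]\,\widehat f_Z[A_2]$ | $1$ |
| $[0,1]^{d_1}$ | $\widehat f_Y[A_1]$ | $w_Y(b)=b^{-d_2/2}(kb^{d_2})^{-\gamma}$ |
| $[0,1]^{d_2}$ | $\widehat f_Z[A_2]$ | $w_Z(b)=b^{-d_1/2}$ |

Starting from $[0,1]^d$, split $A_1\times A_2$ unless it has side $h$ or one of $A_1\times A_2$, $A_1$ and $A_2$ is marked. Form this partition for every dyadic $h\in[h_{\min},1]$ and every $\gamma\in[0,1/2]$ that is a multiple of $1/(2\lceil\log k\rceil)$. Apply the test of Lemma 3.2 to the resulting list. Again $p$, $L$ and $M$ are not used.

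Define
$$\epsilon_{\rm in}=\max\Big\{n^{-\frac{2s}{4s+d}},\ \ n^{-\frac{s_d}{2s_d+d/p}},\ \ n^{-\frac{(4-p)s}{4s+d_1+(3-p)d_2}},\ \ n^{-\frac{(4-p)s_{d_1}}{4s_{d_1}+2d_1/p+(3-p)d_2}}\Big\}.\tag{7}$$

**Theorem 5.1 (Independence permutation test).** *Let $s>0$, $2\le r\le\infty$, $1\le p\le2$ and $d_1\le d_2$. The test above has level $\alpha$ under every product distribution. For a sufficiently large $C$, its type II error is at most $\beta$ on $\mathcal P\cap\{\|\Delta\|_2\ge C\epsilon_{\rm in}\}$.*

*Proof sketch.* The first marking rule handles cubes on which neither marginal is badly underestimated. By Lemma 3.4(b), the underestimated $Z$ cubes of side $b$ contribute at most a constant times $w_Y(b)^2$. Their effect is therefore a weighted variance in the $Y$ space alone, which the second rule controls. The third rule plays the symmetric role. Appendix C gives the full proof.

**Theorem 5.2 (Minimum separation for independence testing).** *Under the conditions of Theorem 5.1, $\epsilon^\dagger\asymp\epsilon_{\rm in}$ for all $n$.*

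**Remark 5.3.**

- Unlike the rate for bounded densities, (7) depends on $d_1$ and $d_2$ separately.
- For $r=\infty$ the fourth term can be dropped. Its exponent lies between that of the third term and $p(4-p)/(2p+4)\ge1/2$. Taking $p=1$ gives the table in Section 1.3.
- For $r=2$ the second term dominates, and the rate is $n^{-s/(2s+d/p)}$.
- The fourth term comes from one tall peak in $Y$ and many small peaks in $Z$. It can be strictly the largest, for instance when $s=1$, $d_1=1$, $d_2=80$, $p=3/2$ and $\rho=1/400$.

## 6 Discussion

On the unit cube, the rate $n^{-2s/(4s+d)}$ extends to all nuisance densities in an $L_2$ ball. For Hölder differences and comparable sample sizes, it extends to arbitrary densities only within a window of smoothness values. Outside that window every test loses a power of $n$, and permutation tests remain rate optimal.

Several questions remain. Our tests require $(s,r)$, and we have not determined the cost of adapting to them. We have not tracked the dependence on $\alpha$ and $\beta$, or treated $r<2$. Finally, a partition built from the pooled sample would keep the permutation test valid without splitting, but its power would need a different analysis.

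## Appendix A. Proofs of Lemmas 3.1 and 3.2

### A.1 Proof of Lemma 3.1

**The mean.** Let $\Pi$ be the piecewise polynomial obtained by applying Fact 1 to $\Delta$ on each $Q\in\mathcal Q$. Hölder's inequality, applied on each cube and then to the sum, and Fact 2 give
$$\|\Delta-\Pi\|_2^2\lesssim\sum_Q|Q|^{2\rho}b_Q^{2s}|\Delta|_{s,r,Q}^2\le L^2B.$$
Let $\mathsf A$ denote averaging over the bins $R$, which is a contraction in $L_2$. The choice of $\kappa$ gives $\|\Pi\|_2\le2\|\mathsf A\Pi\|_2$. Hence
$$\|\Delta\|_2\le3\|\Delta-\Pi\|_2+2\|\mathsf A\Delta\|_2.$$
For large $C$, it follows that
$$S:=\mathbb EU=\sum_R|R|\,\Delta[R]^2=\|\mathsf A\Delta\|_2^2\ge\|\Delta\|_2^2/16.$$

**The variance.** Let $\Psi$ be the larger of $\sum_Rf[R]^2$ and $\sum_R(f+\Delta)[R]^2$. Since $\sum_Rf[R]^2\le\kappa^{2d}V$ and $|R|\ge(h_{\min}/\kappa)^d$,
$$\Psi\lesssim V+h_{\min}^{-d}S.$$
Cauchy–Schwarz gives $\psi_2\le\Psi$. Also $\int g(x,y)\Delta(y)\,dy=\mathsf A\Delta(x)$, and all bin averages of $f$ and $f+\Delta$ are at most $\sqrt\Psi$. Thus $\psi_1\le\sqrt\Psi\,S$.

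Condition (2) therefore holds once $S$ exceeds a large multiple of $\sqrt\Psi/k$. As $h_{\min}^{-d/2}/k=h_{\min}^{2s}$,
$$\sqrt\Psi/k\lesssim\sqrt V/k+h_{\min}^{2s}\sqrt S.$$
We have $S\ge C\sqrt V/(16k)$ and $S\ge CB/16\ge Ch_{\min}^{4s}/16$. Both terms on the right are thus arbitrarily small multiples of $S$ when $C$ is large. ∎

### A.2 Proof of Lemma 3.2

The level is $\alpha$ because $\widehat{\mathcal Q}$ is independent of the test samples. Since $\|\Delta\|_2\lesssim1$ and $B\ge h_{\min}^{2s}\ge1/k$, we may assume that $k$ exceeds any given constant.

Condition on the list and fix one of its partitions. The estimator $\widehat V$ is unbiased. The variance formula for $U$-statistics gives
$$\operatorname{Var}\widehat V\le\frac4k\sum_Q\frac{f[Q]^3}{|Q|}+\frac4{k^2}\sum_Q\frac{f[Q]^2}{|Q|^2}\le4V^2(x+x^2),\qquad x=\frac{h_{\min}^{-d}}{k\sqrt V}.$$
If $\sqrt V\ge kh_{\min}^{2s}$, then $x\le h_{\min}^{2s}$, and Chebyshev's inequality gives $\mathbb P(\widehat V<V/2)\le32h_{\min}^{2s}$.

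Now $Jh_{\min}^{2s}\to0$ as $k\to\infty$. With probability at least $1-\beta/3$, every partition in the list therefore satisfies
$$\sqrt V\le(2\widehat V)^{1/2}+kh_{\min}^{2s}.$$
On this event, for every $j$,
$$B(\widehat{\mathcal Q})+V(\widehat{\mathcal Q})^{1/2}/k\le2\big\{B(\mathcal Q_j)+\widehat V(\mathcal Q_j)^{1/2}/k\big\}.$$
Take the index $j$ attaining the minimum in the lemma. By Jensen's and Markov's inequalities, the right side is at most $6\beta^{-1}\mathbb E[B(\mathcal Q_j)+\sqrt{V(\mathcal Q_j)}/k]$ with probability at least $1-\beta/3$. Apply Lemma 3.1 conditionally, with $\beta/3$ in place of $\beta$. ∎

## Appendix B. Proofs of Lemmas 3.3 and 3.4

### B.1 Proof of Lemma 3.3

**(a)** If $\rho=0$ no cube is marked, so let $\rho>0$. A marked cube of side $b$ satisfies $|Q|\,\widehat u[Q]^p>\tau(Q)F(b)^p$, where
$$F(b)=\frac{G\,b^{D/p}}{w(b)}\big\{b^D(b/h)^{s/\rho}\big\}^{1/2-1/p}.$$
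The expression in braces equals $h^D$ at $b=h$ and equals $1$ at $b=h_D$. By (4), $F\gtrsim1$ at both points. Since $F$ is a multiple of a power of $b$, the same holds throughout $[h,h_D]$. Summing and using (5) proves (a).

**(b)** The cubes of $\mathcal Q$ with $b_Q>h_D/2$ share one side length $b$. By (4), they contribute at most
$$w(b)^2\Big(\sum u[Q]^p\Big)^{2/p}\le w(b)^2b^{-2D/p}\|u\|_p^2\lesssim G^2\le G^2\sum_{Q\in\mathcal Q}\tau(Q).$$

Any other $Q\in\mathcal Q$ has a parent $Q'\in\mathcal Q^\uparrow$ with $h<b_{Q'}\le h_D$. Moreover, $w(b_Q)u[Q]\lesssim w(b_{Q'})u[Q']$. If $u[Q']\le4\widehat u[Q']$, then, because $Q'$ is unmarked,
$$w(b_{Q'})^2u[Q']^2\le16G^2\tau(Q')\lesssim G^2\tau(Q).$$
Otherwise $Q'$ appears in the last sum of (b). Each parent is used at most $2^D$ times. ∎

### B.2 Proof of Lemma 3.4

**(a)** For $p=1$, use that the empirical measure has total mass one. For $p>1$, condition (5) follows from $\widehat u[Q]\le\widehat u^*$ on $Q$. It remains to bound $\mathbb EW$.

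Let $u^*(x)=\sup_{Q\ni x}u[Q]$, which is at least one and is finite almost everywhere. Fix such an $x$. For $Q\ni x$, write $N=N(Q)$ and $t_Q=m|Q|u^*(x)\ge\mathbb EN$. We have $\operatorname{Var}N\le t_Q$ and $N^2\mathbf 1\{N\ge3\}\le\frac32N(N-1)(N-2)$. Therefore
$$\mathbb E\Big(\frac{\widehat u[Q]}{u^*(x)}-1\Big)_+^2\le\min\Big\{\frac1{t_Q},\ \frac{3t_Q}2\Big\}.$$
The numbers $t_Q$ form a geometric sequence with ratio $2^{-D}$, so these bounds sum to at most $5$. Thus $\mathbb E\widehat u^*(x)^2\le12u^*(x)^2$, and hence $\mathbb E\widehat u^*(x)^p\le12u^*(x)^p$. Integrate and use Doob's inequality $\|u^*\|_p\le\frac p{p-1}\|u\|_p$.

**(b)** Put $t=mb^Du[Q]=\mathbb EN(Q)$. If $t\ge6$, the event $u[Q]>2\widehat u[Q]$ implies $N(Q)<t/2$, which has probability at most $4/t$. For every $t>0$, its probability is therefore at most $\min(1,6/t)\le6t^{p-2}$. The expected sum is at most
$$6(mb^D)^{p-2}\sum_{b_Q=b}u[Q]^p\le6M^pb^{-D}(mb^D)^{p-2}.$$

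**(c)** Cubes of side $h$ contribute at most one to $\sum\tau(Q)$, and all other cubes of the partition are marked. Part (a) and Lemma 3.3(a) give the first claim.

For the second, apply Lemma 3.3(b) and bound its last sum, level by level, using part (b). The bounds $w(b)^2b^{-D}(mb^D)^{p-2}$ fall by a factor of at least two when $b$ doubles. Their sum over dyadic $b\ge h$ is at most twice the value at $h$. ∎

## Appendix C. Proof of Theorem 5.1

The level follows from Lemma 3.2. As before we may assume $k\ge2$. Take the smallest dyadic $h\ge h_{\min}$ with $h^s\ge\epsilon_{\rm in}$, and the grid point $\gamma$ nearest to $1-p/2$. Let $\mathcal Q$ be the corresponding partition. Since $h^s\asymp\epsilon_{\rm in}$, it suffices to verify the hypothesis of (3) for $\mathcal Q$.

**Step 1: the weights.** For $b\in[h_{\min},1]$ we have $b^d\ge k^{-2}$. Hence $kb^{d_1}\ge1$ and $k^{-1}\le kb^{d_2}\le k$. It follows that
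$$b^{-d_1}(kb^{d_1})^{p-2}\le w_Z(b)^2,\qquad b^{-d_2}(kb^{d_2})^{p-2}\asymp w_Y(b)^2.\tag{8}$$
The four terms of (7) give, in order,
$$h^{-d/2}\lesssim G,\qquad h_d^{-d/p}\lesssim G,\qquad w_Y(h)h^{-d_1/2}\lesssim G,\qquad w_Y(h_{d_1})h_{d_1}^{-d_1/p}\lesssim G.\tag{9}$$
These are the conditions (4) for the first two marking rules.

For the third rule, $w_Z(h)h^{-d_2/2}=h^{-d/2}\lesssim G$. In addition,
$$\frac{d_1/2+d_2/p}{s_{d_2}}=\frac{d_1(d/2)+d_2(d/p)}{d_1s+d_2s_d}\le\max\Big\{\frac{d/2}s,\ \frac{d/p}{s_d}\Big\}.$$
Thus $w_Z(h_{d_2})h_{d_2}^{-d_2/p}\le\max\{h^{-d/2},h_d^{-d/p}\}\lesssim G$, and (4) holds for all three rules.

Let $\mathcal Q_Y$ and $\mathcal Q_Z$ be the stopped partitions of the two marginal spaces. Lemma 3.4(c), (8) and the third inequality in (9) give
$$\mathbb E\sum_{A\in\mathcal Q_Y}\tau(A)\lesssim1,\qquad\mathbb E\sum_{A\in\mathcal Q_Y}w_Y(b_A)^2f_Y[A]^2\lesssim G^2+w_Y(h)^2w_Z(h)^2\lesssim G^2.\tag{10}$$
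The same bounds hold with $Y$ and $Z$ exchanged.

**Step 2: the bias.** All sides in $\mathcal Q$ lie in $[h,h_d]$. Let $W_Y$ and $W_Z$ be the independent variables given by Lemma 3.4(a). The product estimate satisfies (5) with $W=W_YW_Z$. For $p=1$, use the product of the two empirical measures. For $p>1$, integrate $\widehat f_Y^*(y)^p\widehat f_Z^*(z)^p$.

Cubes of side $h$ contribute at most one to $\sum_{Q\in\mathcal Q}\tau(Q)$. By Lemma 3.3(a), cubes marked by the first rule contribute $\lesssim W_YW_Z$.

Suppose that $A_1\times A_2\in\mathcal Q$ and $A_1$ is marked. No strict ancestor of $A_1$ is marked, so $A_1\in\mathcal Q_Y$. Since $\tau(A_1\times A_2)=\tau(A_1)|A_2|$, such cubes contribute at most $\sum_{A\in\mathcal Q_Y}\tau(A)$. The case of marked $A_2$ is the same. By (10), $\mathbb E\sum_{Q\in\mathcal Q}\tau(Q)\lesssim1$.

**Step 3: the variance.** Apply Lemma 3.3(b) to $f$, using $\|f\|_p\le M^2$ and $w=1$. The first term has expectation $\lesssim G^2$ by Step 2.

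A cube $A_1\times A_2$ contributing to the last sum has $A_1\in\mathcal Q_Y^\uparrow$ and $A_2\in\mathcal Q_Z^\uparrow$. It also satisfies $f_Y[A_1]>2\widehat f_Y[A_1]$ or $f_Z[A_2]>2\widehat f_Z[A_2]$. Cubes of the second kind contribute at most
$$\sum_{A_1\in\mathcal Q_Y^\uparrow}f_Y[A_1]^2\sum_{A_2:\,b_{A_2}=b_{A_1}}f_Z[A_2]^2\,\mathbf 1\{f_Z[A_2]>2\widehat f_Z[A_2]\}.$$
Put $e(A)=w_Y(b_A)^2f_Y[A]^2$. By Lemma 3.4(b) and (8), the expectation of this sum given the $Y$ pilot sample is $\lesssim\sum_{A\in\mathcal Q_Y^\uparrow}e(A)$.

Jensen's inequality and the monotonicity of $w_Y$ show that $e(A)$ is at most half the sum of $e$ over the children of $A$. Each child of a cube in $\mathcal Q_Y^\uparrow$ belongs to $\mathcal Q_Y^\uparrow\cup\mathcal Q_Y$. Summing and rearranging gives
$$\sum_{A\in\mathcal Q_Y^\uparrow}e(A)\le\sum_{A\in\mathcal Q_Y}e(A).$$
The right side has expectation $\lesssim G^2$ by (10). Cubes of the first kind are handled by exchanging $Y$ and $Z$. Hence $\mathbb EV(\mathcal Q)\lesssim G^2$. ∎

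## Appendix D. Proofs of Theorems 4.2 and 5.2

Only the lower bounds remain, and we prove them together. In this appendix, put $(d_1,d_2,n,m)=(0,d,n_1,n_2)$ for two-sample testing and $m=n$ for independence testing.

### D.1 A bound for Poisson mixtures

Write $\mathrm{PP}(\nu)$ for the law of a Poisson process with intensity $\nu$.

**Lemma D.1.** *Let $\nu$ have total mass $a\in(0,\infty)$. Let $\zeta_1,\dots,\zeta_K$ have disjoint supports, with $|\zeta_j|\le1$, $\int\zeta_j\,d\nu=0$ and $\int\zeta_j^2\,d\nu=\omega$. Let $0\le q<1$, and assume $a\le1$ if $q>0$. For independent uniform signs $\xi_j$, define*
$$\mathbb Q_0=(1-q)\,\mathrm{PP}(\nu)+q\,\mathrm{PP}(\nu/a),$$
$$\mathbb Q_1=(1-q)\,\mathbb E_\xi\mathrm{PP}\Big(\big(1+\textstyle\sum_j\xi_j\zeta_j\big)\nu\Big)+q\,\mathrm{PP}(\nu/a).$$
*Then $\chi^2(\mathbb Q_1\|\mathbb Q_0)\le\lambda(e^{K\omega^2/2}-1)$, where $\lambda=1$ if $q=0$ and $\lambda=ea^2/q$ otherwise.*

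*Proof.* Consider a configuration $x_1,\dots,x_N$. Relative to $\mathrm{PP}(\nu)$, the mixture over signs has density
$$\Lambda=\mathbb E_\xi\prod_{i=1}^N\Big(1+\sum_j\xi_j\zeta_j(x_i)\Big),$$
which equals one if $N\le1$. The law $\mathrm{PP}(\nu/a)$ has density $H=e^{a-1}a^{-N}$. If $a\le1$ and $N\ge2$, then $H\ge e^{-1}a^{-2}$. Taking expectations under $\mathrm{PP}(\nu)$,
$$\chi^2(\mathbb Q_1\|\mathbb Q_0)=\mathbb E\frac{(1-q)^2(\Lambda-1)^2}{1-q+qH}\le\lambda(\mathbb E\Lambda^2-1).$$
Finally, with $\xi'$ an independent copy of $\xi$,
$$\mathbb E\Lambda^2=\mathbb E_{\xi,\xi'}e^{\omega\langle\xi,\xi'\rangle}=(\cosh\omega)^K\le e^{K\omega^2/2}.\qquad∎$$

### D.2 Construction of the priors

Choose $\delta\in(0,1/4]$ such that $1+2\sqrt\delta\le M$ and $4\sqrt\delta+9\delta<1-\alpha-\beta$. A constant $c\in(0,\delta^2]$ will be chosen last, and implicit constants below do not depend on it.

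Let $1/h$ be a positive integer, and cut each marginal space into cells of side $h$. In each space, fix a nonzero smooth $\varphi$ with compact support in the open unit cube, $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_A$ be its copy on the cell $A$, with unchanged height.

We use three shapes for an unnormalized density $u\ge1$ on $[0,1]^D$. Each specifies the *active* cells, which will carry the perturbation.

- **Flat.** Here $u=1$ and all cells are active.
- **Peak.** Here $u=1+\delta h^{-D/p}\mathbf 1_A$ for one cell $A$, which is the only active cell.
- **Scattered**, with parameter $a$. If $a\le1$, each cell is independently inactive with probability $q=(\delta a)^p$. We set $u=1/a$ on inactive cells and $u=1$ on active cells. If $a>1$, we use the flat shape.

In all cases without this randomization, put $q=0$.

For independence testing, $u_Y$ is flat or a peak, and $u_Z$ has any of the three shapes, with $a=\delta^{-1}nh^{d_2}\int u_Y$. For two-sample testing there is only $u_Z$, with $a=\delta^{-1}(n_1+n_2)h^d$. In both cases $a\asymp mh^{d_2}$.

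Let $t$ be the total dimension of the variables whose shape is a peak. Let $\iota=1$ if $u_Z$ is scattered, and $\iota=0$ otherwise. With independent uniform signs, define
$$\Delta_0(y,z)=\eta\sum_{A_1,A_2\text{ active}}\xi_{A_1,A_2}\,\varphi_{A_1}(y)\varphi_{A_2}(z),\qquad\eta=c\,h^{s-t/r}.$$
For two-sample testing, omit $y$ and $A_1$, and read $u_Y$ as $1$.

For independence testing, the joint density is proportional to $u_Yu_Z+\Delta_0$. For two-sample testing, $f_Y\propto u_Z+\Delta_0$ and $f_Z\propto u_Z$. This is the alternative prior. The null prior is the same with $\Delta_0=0$.

### D.3 Membership in the model

On the support of $\Delta_0$, we have $u_Yu_Z\ge\delta^2h^{-t/p}\ge\eta$, because $p\le r$. All densities are therefore nonnegative. Since $\int\varphi=0$, the perturbation changes neither the total mass $T\ge1$ nor, in the independence problem, the marginals. Thus $\Delta=\Delta_0/T$.

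A peak has $\|u-1\|_p=\delta$. A scattered shape has $\mathbb E\|u-1\|_p\le(qa^{-p})^{1/p}\le\delta$, and its expected fraction of inactive cells is $q\le\delta$. By Markov's inequality, outside an event of prior probability $2\sqrt\delta$, each shape satisfies $\|u-1\|_p\le\sqrt\delta$, and a scattered shape has at least half its cells active.

Outside that event, $T\le4$. The support of $\Delta_0$ has volume at most $h^t$, so Fact 3 gives $|\Delta|_{s,r}\lesssim c$. Moreover,
$$\|\Delta\|_2\asymp\eta h^{t/2}=c\,h^{s_t}.$$
Since $\|\Delta_0\|_p\le\|\Delta_0\|_2\le c$, both $\|f_Y\|_p$ and $\|f_Z\|_p$ are at most $1+\sqrt\delta+c\le M$. For small $c$, both priors therefore produce members of $\mathcal P$ outside the exceptional event.

### D.4 Distance between the mixtures

For independence testing, observe a Poisson process with intensity $\delta^{-1}n(u_Yu_Z+\Delta_0)$. For two-sample testing, observe a process on $\{1,2\}\times[0,1]^d$ with intensities $\delta^{-1}n_1(u_Z+\Delta_0)$ and $\delta^{-1}n_2u_Z$ on the two copies.

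Group the points by their $Z$ cell. Under either prior the groups are independent. Let $K_2$ be the number of $Z$ cells that can be active. Let $K_1$ be the number of active $Y$ cells, or $1$ for two-sample testing. Then $K_1K_2=h^{t-d}$.

Only $K_2$ groups have different laws under the two priors. Each has the form in Lemma D.1, with $K=K_1$, with $\nu$ the null intensity over an active $Z$ cell, and with functions $\zeta=\eta\varphi_{A_1}\varphi_{A_2}/(u_Yu_Z)$. In the two-sample case, $\zeta$ vanishes on the second copy. For the scattered shape, the mass of $\nu$ is exactly the parameter $a$. We obtain
$$\omega\lesssim n\eta^2h^{d+t/p},\qquad\lambda\lesssim(mh^{d_2})^{(2-p)\iota}.$$
To check the second bound when $\iota=1$, note that $\lambda=e\delta^{-p}a^{2-p}$ if $a\le1$, and $\lambda=1\le a^{2-p}$ otherwise. Consequently,
$$\lambda K_1K_2\omega^2\lesssim c^4\,n^2m^{(2-p)\iota}h^{E},\qquad E=4s_t+d-t+\frac{2t}p+(2-p)\iota d_2.$$

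Choose $1/h=\lceil(n^2m^{(2-p)\iota})^{1/E}\rceil$, so that $\lambda K_1K_2\omega^2\lesssim c^4$. Then $K_1\omega^2\le1$. If $q=0$, this holds for small $c$ because $\lambda=1$. If $q>0$, it follows from $K_1\omega\le a\le1$.

Lemma D.1 and independence now bound the $\chi^2$ divergence between the two mixtures by $\exp(\lambda K_1K_2\omega^2)-1$. For small $c$, their total variation distance is at most $\delta$.

### D.5 Completion of the proof

Suppose that some test has errors at most $\alpha$ and $\beta$ at separation $c'h^{s_t}$, where $c'$ is small enough for the alternatives in D.3 to qualify. Order the Poisson points at random and apply the test to the first $n$ points, or to the first $n_1$ and $n_2$ points on the two copies. Accept if there are too few points. By Chebyshev's inequality, this has probability at most $8\delta$.

The rejection probability is at most $\alpha+2\sqrt\delta$ under the null mixture. It is at least $1-\beta-2\sqrt\delta-8\delta$ under the alternative mixture. The difference exceeds $\delta$, a contradiction. Hence
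$$\epsilon^\dagger\gtrsim h^{s_t}\asymp\big(n^2m^{(2-p)\iota}\big)^{-s_t/E}.$$

For two-sample testing, the flat, peak and scattered shapes give the three terms of (6), in that order. For independence testing, the pairs (flat, flat), (peak, peak), (flat, scattered) and (peak, scattered) give the four terms of (7). ∎

## Appendix E. Proof of Proposition 4.4

Write $K=K_n$ and $\epsilon=\epsilon_n$, and let $n$ be large. Fix a smooth $\varphi$ with compact support in $(1/2,1)^d$, $\int\varphi=0$ and $\|\varphi\|_2=1$. Let $c$ be a small constant. By passing to subsequences, it suffices to treat two cases.

**Case 1: $K\le c\epsilon^{-1/s}$.** Take $f_Z=1$ and $\Delta=\epsilon\sum_A\varphi_A$, where the sum runs over all bins. Then $\|\Delta\|_2=\epsilon$, and Fact 3 gives $|\Delta|_{s,\infty}\le L$. The two binned distributions coincide, so the power is at most $\alpha$.

**Case 2: $K>c\epsilon^{-1/s}$.** Here $K\to\infty$ and $n\epsilon^2K^{-d}\lesssim n\epsilon^{2+d/s}\to0$. Let $A_0$ be the bin at the origin. Take
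$$f_Z=\tfrac12+\tfrac12K^d\mathbf 1_{A_0},\qquad\Delta=\epsilon\varphi.$$
Write $U=U_0+U_1$, where $U_0$ is the contribution of $A_0$.

Outside $A_0$, both densities are at most one. For $U_1$ we therefore have
$$0\le\mathbb EU_1\le\epsilon^2K^{-d},\qquad\psi_1\le K^{-d}\,\mathbb EU_1,\qquad\psi_2\le K^{-d}.$$
By (1), both $nU_1$ and $nU_1^\pi$ tend to zero in mean square.

Let $N_Y$ and $N_Z$ be the two counts in $A_0$. They are independent binomial variables with a common success probability tending to $1/2$, and
$$nU_0=\frac{(N_Y-N_Z)^2}n-\frac{N_Y(n-N_Y)+N_Z(n-N_Z)}{n(n-1)}.$$
The central limit theorem shows that $nU$ converges in law to $(\chi_1^2-1)/2$.

Given the data, the permuted count $N_Y^\pi$ is hypergeometric, with variance $\{1+o_P(1)\}n/8$. The hypergeometric central limit theorem shows that the permutation law of $nU^\pi$ converges in probability to the same limit. This limit has a continuous distribution function that is strictly increasing on its support. The rescaled critical value thus converges in probability to its $1-\alpha$ quantile, and the power tends to $\alpha$. ∎
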